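\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\sigma_{\mathrm H}}
\newcommand{\sR}{\sigma_{\mathrm R}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\bb}{{\boldsymbol b}}

\title{One slope is enough:\\ a short proof that small ReLU networks memorize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Yun, Sra, and Jadbabaie that a hard-tanh or ReLU network with two hidden layers of width $O(\sqrt N)$ can fit any $N$ labeled points. We prove it with the original constants, and slightly weaker rounding conditions, by writing down the weights in closed form. The first hidden layer consists of one linear node and a row of step nodes. This lets every node of the second layer use one fixed slope and a separate offset on each group of points. Checking the network then takes a telescoping sum and an alternating sum, with no linear system, induction, or parity cases. By a separate short argument, we also remove a factor of four from the width condition for ReLU. For scalar labels and either activation, the least number of hidden nodes in a 3-layer memorizer is therefore $2\sqrt N+O(1)$.
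\end{abstract}

\section{Introduction}

A ReLU network with one hidden layer can interpolate $N$ data points by devoting a node to each of them~\citep{zhang}. A second hidden layer brings the number of nodes down to order $\sqrt N$. Each node must then serve many points without disturbing the others, and the known constructions take some work to arrange this. The purpose of this paper is to arrange it with as little work as possible. We use the terminology of Yun, Sra, and Jadbabaie~\citep{ysj}.

\begin{definition}
A network $f_\btheta:\R^{d_x}\to\R^{d_y}$ has \textbf{finite sample expressivity} for $N$ points if, whenever $x_1,\dots,x_N$ are distinct and $y_1,\dots,y_N\in[-1,1]^{d_y}$, some choice of $\btheta$ gives $f_\btheta(x_i)=y_i$ for every $i$. When $d_y=1$, the largest such $N$ is its \textbf{memorization capacity}.
\end{definition}

The main theorem of \citep[Theorem~3.1]{ysj} says that a 3-layer fully-connected neural network (FNN) with hidden widths $d_1,d_2$ has this property as soon as
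\begin{equation}\label{eq:ysj}
4\Big\lfloor \frac{d_1}{2}\Big\rfloor\Big\lfloor \frac{d_2}{2d_y}\Big\rfloor\ge N
\quad\text{(hard-tanh)},\qquad
4\Big\lfloor \frac{d_1}{4}\Big\rfloor\Big\lfloor \frac{d_2}{4d_y}\Big\rfloor\ge N
\quad\text{(ReLU-like)}.
\end{equation}
The hard-tanh statement implies the other one and is the more demanding. It stores one real number per edge between the hidden layers, so a proof has no constant factor to spare.

\subsection{Summary of our contributions}

\paragraph{1. A closed-form proof of finite sample expressivity.}
This is the main point of the paper.
\begin{itemize}
\item Theorem~\ref{thm:main} contains both cases of \eqref{eq:ysj}, for all widths and all input and output dimensions. Its proof (Appendix~\ref{app:main}) takes about a page and relies on no other result.
\end{itemize}

\paragraph{2. The leading constant of memorization capacity.}
Two complements, neither of which is needed for Theorem~\ref{thm:main}, show how far the constants can go.
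\begin{itemize}
\item Proposition~\ref{prop:upper} records the standard parameter count, by which the hard-tanh condition is optimal to leading order.
\item Proposition~\ref{prop:relu} shows that the hard-tanh condition also suffices for ReLU-like networks. The capacity is thus $d_1d_2+O(d_1+d_2)$ for both activations.
\end{itemize}

\subsection{Related work}

\paragraph{Memorization with two hidden layers.}
Huang~\citep{huang} fitted $N$ points to arbitrary accuracy with $O(\sqrt N)$ sigmoids, by dividing the data into groups and using steep first-layer nodes to select a group. The closest work to ours is the proof in \citep{ysj}, and we keep its outline: project to a line, form consecutive groups, give each second-layer node one point from every group, and cancel the saturated nodes by alternating signs. The passage from hard-tanh to ReLU is also theirs. What we change is the first layer, and Section~\ref{sec:discussion} describes the effect. Reading group-dependent constants off step functions is itself a familiar device; it is used, for example, in the deep memorizers of \citep{park,vardi}. For analytic activations and generic data, Madden~\citep{madden} obtains $O(\sqrt{Nd_y})$ nodes from a rank computation for the Jacobian.

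\paragraph{Piecewise linear interpolation on the line.}
Shen, Yang, and Zhang~\citep[Lemma~2.2]{syz} fit $m(n+1)+1$ samples by a ReLU network of widths $2m$ and $2n+1$. They argue by induction, correcting the positive and negative residuals at one point per group in each round. Daubechies et al.~\citep[Lemma~3.3]{ddfhp} represent linear splines with order $W^2$ knots at width $W$, by sorting a basis of hat functions according to sign and support. Nagler~\citep[Lemma~B.1]{nagler} recently simplified this kind of representation through a decomposition of the slope jumps. These results also control the network between samples, which we do not attempt. However, they spend separate nodes on the two signs, and so do not reach the hard-tanh constant in \eqref{eq:ysj}. Plonka, Riebe, and Kolomoitsev~\citep{prk} construct ReLU networks with $(d_1+1)(d_2+1)-1$ prescribed breakpoints, whereas we need to prescribe values.

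\section{Problem setting and notation}

Write $[n]=\{1,\dots,n\}$. A 3-layer FNN with activation $\sigma$, applied coordinatewise, is the map
\[
a^1(x)=\sigma(\bW^1x+\bb^1),\qquad
z^2(x)=\bW^2a^1(x)+\bb^2,\qquad
f_\btheta(x)=\bW^3\sigma(z^2(x))+\bb^3,
\]
where $a^1(x)\in\R^{d_1}$, $z^2(x)\in\R^{d_2}$, and $\btheta$ lists the weights and biases. The \emph{hard-tanh} activation is $\sH(t)=\max\{-1,\min\{t,1\}\}$. A \emph{ReLU-like} activation is $\sR(t)=\max\{s_+t,s_-t\}$, where $s_+>s_-\ge0$. Checking the three linear pieces gives
\begin{equation}\label{eq:two}
\sH(t)=\frac{\sR(t+1)-\sR(t-1)-s_+-s_-}{s_+-s_-}.
\end{equation}
A construction may always leave some nodes unused, by setting their outgoing weights to zero.

\section{Finite sample expressivity of 3-layer FNNs}

Our hypothesis on the data is the same as in \citep{ysj}.

\begin{assumption}\label{asm}
The inputs $x_1,\dots,x_N\in\R^{d_x}$ are pairwise distinct, and the labels $y_1,\dots,y_N$ lie in $[-1,1]^{d_y}$.
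\end{assumption}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let the dataset satisfy Assumption~\ref{asm}, and let $f_\btheta$ be either
\begin{itemize}
\item a 3-layer hard-tanh FNN with $d_1\lfloor d_2/d_y\rfloor\ge N$; or
\item a 3-layer ReLU-like FNN with $\lfloor d_1/2\rfloor\lfloor d_2/(2d_y)\rfloor\ge N$.
\end{itemize}
Then some $\btheta$ satisfies $f_\btheta(x_i)=y_i$ for every $i\in[N]$.
\end{theorem}

Since $2\lfloor a/2\rfloor\le\lfloor a\rfloor$ for all real $a$, each condition in \eqref{eq:ysj} implies the corresponding condition here. In the other direction, counting parameters as in \citep[Proposition~5.6]{ylw} and \citep[Theorem~3.1]{madden} gives the following bound.

\begin{proposition}\label{prop:upper}
If a 3-layer hard-tanh or ReLU-like FNN has finite sample expressivity for $N$ points, then
\[
Nd_y\le 2d_1+(d_1+1)d_2+(d_2+1)d_y .
\]
\end{proposition}

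For $d_y=1$, the two statements together recover the capacity $\Theta(d_1d_2)$ found in \citep{ysj}.

\paragraph{Proof ideas.}
Take points $t_1<\dots<t_q$ on a line, with labels $y_k\in[-1,1]$. For large $M$, the function
\[
t\longmapsto\sum_{k=1}^q(-1)^k\,\sH\big((-1)^ky_k+M(t-t_k)\big)
\]
is a square wave with one steep edge at each $t_k$, and it fits the labels up to a common additive constant. Once $M$ is fixed, \emph{the data enter only through the $q$ biases}. The same $q$ nodes can therefore serve $p$ groups of $q$ points, provided their biases change from group to group. In the first layer, $p-1$ step nodes make these changes and one more node passes on $t$. The full proof is in Appendix~\ref{app:main}, and Proposition~\ref{prop:upper} is proved in Appendix~\ref{app:upper}.

\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison with the original proof.}
In \citep[Appendix~B]{ysj}, the $j$-th node of the first layer is linear on the $j$-th group and saturated elsewhere. A weight leaving this node affects both the slope on that group and the offsets on the others. As a result, each second-layer node requires the solution of a $p\times(p+1)$ linear system. A separate lemma shows that the system has rank $p$ and a null vector whose first $p$ entries are positive, and moving far along this vector saturates the remaining points. The resulting slopes alternate between groups, so the points are assigned to nodes in a back-and-forth order, and the verification depends on the parities of the group and of the node.

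With one linear node and $p-1$ steps, the same $p$ nodes set the slope and the offsets independently. The linear systems, the lemma, the back-and-forth order, and the parity cases are then all unnecessary.

\paragraph{The size of the weights.}
Suppose the projected inputs lie in $[-1,1]$ and are at least $\delta$ apart. Viewed as a function of the projected input, our hard-tanh network has all weights and biases bounded by $1+2/\delta$ in absolute value. The labels appear only in $\bW^2$ and $\bb^2$, which depend on them affinely.

\subsection{Extension to narrower ReLU-like networks}

Identity~\eqref{eq:two} doubles both widths, and so costs a factor of four in $N$. This loss can be avoided if one gives up the closed form.

\begin{proposition}\label{prop:relu}
The conclusion of Theorem~\ref{thm:main} also holds for every 3-layer ReLU-like FNN with $d_1\lfloor d_2/d_y\rfloor\ge N$.
\end{proposition}

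The proof, in Appendix~\ref{app:relu}, combines the back-and-forth order and null direction of \citep{ysj} with an induction on residuals like that of \citep{syz}. The added idea is to let each node overshoot at all points not yet fitted. The residual then has a single sign, and one node per round is enough.

For $d_y=1$ and either activation, we conclude that
\[
d_1d_2\ \le\ \text{memorization capacity}\ \le\ d_1d_2+2d_1+2d_2+1 .
\]
The right side is less than $\big(\tfrac{d_1+d_2}{2}+2\big)^2$. Hence the least value of $d_1+d_2$ that allows memorization of $N$ points lies between $2\sqrt N-4$ and $2\lceil\sqrt N\rceil$.

\section{Conclusion and future work}

The memorization theorem for 3-layer networks follows from a single explicit formula, in which the first layer looks up biases and the second draws a square wave. A second construction shows that ReLU-like networks have the same capacity as hard-tanh networks to leading order. We leave open the exact capacity, and whether ReLU networks can attain the leading constant with weights of size $O(1/\delta)$.

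\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with hard-tanh and $d_y=1$, and write $p=d_1$, $q=d_2$. After adding dummy data points we may assume that $N=pq$.

Choose $u\in\R^{d_x}$ outside the finitely many hyperplanes $(x_i-x_{i'})^\perp$, $i\ne i'$. The numbers $u^Tx_i$ are then distinct, and we scale $u$ so that they lie in $[-1,1]$. Sort them and cut the list into $p$ consecutive groups of size $q$. Let $t_{j,k}$ be the $k$-th number in group $j$, and let $(x_{j,k},y_{j,k})$ be the data point it comes from.

Let $\delta>0$ be a lower bound on the gaps between these numbers, and put $M=2/\delta$. For any $t,t'$ among them and any $y\in[-1,1]$,
\begin{equation}\label{eq:ramp}
\sH\big(y+M(t-t')\big)=
\begin{cases}
-1 & t<t',\\
y & t=t',\\
+1 & t>t'.
\end{cases}
\end{equation}

\subsection{Input to layer 1: one line and $p-1$ steps}

Define
\[
a^1_1(x)=\sH(u^Tx),\qquad
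a^1_m(x)=\sH\big(1+M(u^Tx-t_{m,1})\big)\quad(2\le m\le p).
\]
At the data point $x_{j,l}$, the first node outputs $t_{j,l}$. By \eqref{eq:ramp}, node $m\ge2$ outputs $+1$ if $m\le j$ and $-1$ if $m>j$.

\subsection{Layer 1 to 2: look up the offsets}

Put $c_{j,k}=(-1)^ky_{j,k}-Mt_{j,k}$, and for $k\in[q]$ define
\[
z^2_k=Ma^1_1+c_{1,k}+\sum_{m=2}^p(c_{m,k}-c_{m-1,k})\,\frac{1+a^1_m}{2}.
\]
At $x_{j,l}$ only the terms with $m\le j$ survive, and they telescope:
\begin{equation}\label{eq:z}
z^2_k(x_{j,l})=Mt_{j,l}+c_{j,k}=(-1)^ky_{j,k}+M(t_{j,l}-t_{j,k}).
\end{equation}

\subsection{Layer 2 to output: alternate the signs}

By \eqref{eq:ramp} and \eqref{eq:z},
\[
\sum_{k=1}^q(-1)^k\sH\big(z^2_k(x_{j,l})\big)=y_{j,l}+S_l,
\qquad\text{where}\quad
S_l=\sum_{k=1}^{l-1}(-1)^k-\sum_{k=l+1}^{q}(-1)^k .
\]
Since $S_{l+1}-S_l=(-1)^l+(-1)^{l+1}=0$, every $S_l$ equals $S_1$. So the network
\[
f_\btheta=\sum_{k=1}^q(-1)^k\sH(z^2_k)-S_1
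\]
fits all the data.

\subsection{Proof for $d_y>1$ and for ReLU-like networks}

The first layer does not depend on the labels. For general $d_y$, take $q=\lfloor d_2/d_y\rfloor$, share the first layer, and give each output coordinate its own $q$ nodes in the second layer.

For a ReLU-like network, first build the hard-tanh network of widths $\lfloor d_1/2\rfloor$ and $d_y\lfloor d_2/(2d_y)\rfloor$. Then replace each node by two using \eqref{eq:two}, absorbing the constants into the next affine map. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Take $x_i=(i,0,\dots,0)$. On these inputs only the first column of $\bW^1$ matters, so the vector $(f_\btheta(x_i))_{i\in[N]}\in\R^{Nd_y}$ is a locally Lipschitz function of
$P=2d_1+(d_1+1)d_2+(d_2+1)d_y$
parameters. Suppose $P<Nd_y$. Cutting a unit cube of $\R^P$ into $n^P$ equal subcubes covers its image by $n^P$ balls of radius $O(1/n)$. Their total volume is $O(n^{P-Nd_y})$, which tends to zero. Countably many unit cubes cover $\R^P$, so the whole image has measure zero and cannot contain $[-1,1]^{Nd_y}$. \qed

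\section{Proof of Proposition~\ref{prop:relu}}\label{app:relu}

The first layer will again be independent of the labels, so it suffices to treat $d_y=1$. Write $p=d_1$, $q=d_2$, and pad, project, and group the data as in Appendix~\ref{app:main}. Let $T$ be the set of projected points, and regard the labels as a function $y:T\to[-1,1]$. We write $z_+=\max\{z,0\}$.

\subsection{Input to layer 1: linear splines}

Choose knots $b_0<\dots<b_p$ so that group $j$ lies in the open interval $(b_{j-1},b_j)$. Let $V$ be the space of continuous functions on $[b_0,b_p]$ that are affine between consecutive knots. The first layer computes $\sR(t-b_{j-1})$ for $j\in[p]$, where $t=u^Tx$. Together with the constants these functions span $V$, since the first sets the initial slope and each of the others sets the change of slope at one interior knot. Thus any member of $V$ can be the input of a second-layer node.

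In each interval, number the $q$ points starting from the endpoint whose index is even. Let $T_k$ be the set of points numbered $k$; it has one point in each interval. Arbitrary values at $b_0$ and on $T_k$ are attained by some member of $V$. Indeed, going from left to right, use on $[b_{j-1},b_j]$ the line determined by the value already reached at $b_{j-1}$ and the value required at the point of $T_k$.

In particular, there is $h_k\in V$ with $h_k(b_0)=-1$ and $h_k=0$ on $T_k$. It changes sign inside every interval, so it is negative at the even knots and positive at the odd ones. Consequently,
\begin{equation}\label{eq:h}
h_k<0\ \text{ on } T_l \text{ for } l<k,\qquad h_k>0\ \text{ on } T_l\text{ for } l>k.
\end{equation}

\subsection{Layer 1 to 2: overshoot and subtract}

We construct residuals $r_1,\dots,r_{q+1}:T\to[0,\infty)$ such that $r_k$ vanishes on $T_l$ for all $l<k$. Start with $r_1=y+1$. Given $r_k$ with $k\le q$, choose $v\in V$ equal to $r_k$ on $T_k$, and put $g_k=v+\lambda h_k$. By \eqref{eq:h} and the finiteness of $T$, a large enough $\lambda$ gives
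\[
g_k\le0\ \text{ on } T_l\ \ (l<k),\qquad
g_k=r_k\ \text{ on } T_k,\qquad
g_k\ge r_k\ \text{ on } T_l\ \ (l>k).
\]
Then $r_{k+1}=(g_k)_+-r_k$ is nonnegative and vanishes on $T_l$ for all $l\le k$, as required.

\subsection{Layer 2 to output: unwind the residuals}

Since $r_{q+1}=0$, we have
\[
y=-1+\sum_{k=1}^q(-1)^{k-1}(g_k)_+\qquad\text{on } T,
\]
which proves the claim for ReLU.

For a general $\sR$, note that $g_1\ge r_1\ge0$ on $T$, so $(g_1)_+=g_1$ there. In the other terms substitute $z_+=(\sR(z)-s_-z)/(s_+-s_-)$. Collecting everything that lies in $V$ into one function $w\in V$, we get
\[
y=w+\frac1{s_+-s_-}\sum_{k=2}^q(-1)^{k-1}\sR(g_k)\qquad\text{on } T.
\]
Finally, $w=\sR(w+C)/s_+-C$ on $T$ for a large enough constant $C$. The second layer therefore uses $q$ nodes in total. \qed

\end{document}
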